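\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\eps}{\epsilon}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\begin{center}
{\Large\bf Limits of Kernel and U-Statistic Tests for\\[3pt] Universal Outlying Sequence Detection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
One outlier is to be found among a fixed number of sequences of continuous observations. The typical distribution is uniform on $[0,1]^d$. The outlier density is unknown. It is bounded above and below, lies in a Sobolev ball of smoothness $s$, and has Bhattacharyya distance at least $\eps^2/2$ from the typical one, where $\eps$ is small. A KL divergence based test attains the optimal worst-case error exponent $(1+o(1))\eps^2$. We determine when a test based on the maximum mean discrepancy (MMD) can do the same, allowing any kernel that is chosen independently of the data. It can if $s>d/2$. If $s<d/2$, the best exponent over all kernels is only of order $\eps^{1+d/(2s)}\log(1/\eps)$. More generally, we consider all tests whose scores are sums of functions of at most $m$ observations. For every $m\ge2$ we find their minimax error exponent and sample complexity, up to constant factors that do not depend on $m$, $\eps$ or the error probability. For $s<d/2$, an order $m$ comparable to $\eps^{1-d/(2s)}/\sqrt{\log(1/\eps)}$ is necessary and sufficient to attain a constant fraction of the optimal exponent.
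\end{abstract}

\section{Introduction}

We consider $M$ independent sequences of $n$ independent and identically distributed (i.i.d.) observations. All sequences but one follow a known distribution $\pi$. The remaining one follows an unknown distribution $\mu$, and a test has to say which sequence it is. The model is used for spectrum sensing, fraud detection and monitoring in sensor networks \cite{Li,Bu}.

For finite alphabets, Li, Nitinawarat and Veeravalli \cite{Li} showed that maximizing the empirical Kullback--Leibler (KL) divergence from $\pi$ gives the optimal error exponent. For continuous observations, a common alternative is the maximum mean discrepancy (MMD) \cite{Gretton}, for which achievable exponents are given in \cite{Zou,ZhuZhou,ZhuZhou2}. Bu, Zou, Liang and Veeravalli \cite{Bu} built a KL divergence based test for continuous data and asked in which regimes it is better than the MMD based test. Their answer rests on simulations and on lower bounds for the two exponents. Such evidence does not tell whether a gap is inherent in MMD or would disappear with a better kernel. Deciding this needs a converse that holds for all kernels.

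In this paper we prove such a converse, and we match it. We do so for all \emph{tests of order $m$}, whose scores are sums of arbitrary functions of at most $m$ observations. MMD based tests have order two. Let $\pi$ be uniform on $[0,1]^d$. Let $\mu$ range over the densities that are bounded above and below, have Sobolev smoothness $s$, and would allow an exponent of at least $\eps^2$ if they were known. For small $\eps$, the best worst-case exponent of a test of order $m\ge2$ is, up to constant factors,
\begin{equation}\label{eq:law}
\eps^2\,u\sqrt{\log(e/u)},\qquad\text{where}\quad u=\min\Big\{1,\frac{m}{m_*}\Big\},\quad m_*=\sqrt{\frac{V}{\log(e+V)}},\quad V=\eps^{2-d/s}.
\end{equation}
We also find the sample complexity at every error probability up to $1/8$. There is thus a transition at $s=d/2$. Above it, a suitable kernel matches the KL divergence based test, including the leading constant. Below it, every kernel and every U-statistic of bounded order loses a power of $\eps$.

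Kernel tests have several known optimality properties. With a tuned bandwidth or with regularization, they attain minimax separation rates at \emph{fixed} error probabilities \cite{BLY,LY,HSL,Schrab}, although an untuned kernel can fail to do so \cite{BLY}. They also attain the optimal type II exponent at a \emph{fixed} level \cite{ZCCY}. Our result shows that, for $s<d/2$, this optimality ends when all errors have to be very small. The closest negative results concern one particular statistic. Pearson's statistic is inferior to the likelihood ratio in the large deviation regime \cite{Hoeffding,QR}. An example of Peebles, presented in \cite{GP}, shows that it also misses the optimal high-confidence sample complexity of uniformity testing found in \cite{DGPP}. The cause is an overfull cell, and Gupta and Price \cite{GP} repair the statistic by damping large counts. We are not aware of an earlier converse in this regime for all kernels, or for statistics of higher order.

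Our test carries out the damping of \cite{GP} with a polynomial. The converse uses Ingster's perturbations \cite{IS} and two priors with matching moments, as in \cite{WY,CJKL}. Here the priors are placed on the large deviations of the data. A polynomial may concentrate on the rare part of a prior where such deviations are too costly, and the main step is to rule this out. A similar difficulty is met in lower bounds on approximate and threshold degree \cite{BKT,SW}, where it is handled at the price of logarithmic factors. We prove a weighted $L^1$ inequality that loses only a constant.

Section \ref{sec:model} sets up the problem, and Section \ref{sec:kl} recalls the KL divergence benchmark. Section \ref{sec:order} gives the results for tests of order $m$. Section \ref{sec:mmd} applies them to MMD and treats aggregated kernels. Section \ref{sec:disc} is a discussion, and the proofs are in the appendix.

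\section{Problem Model}\label{sec:model}

Logarithms are natural, and distributions are identified with their densities. We observe independent sequences $Y^{(i)}=(Y^{(i)}_1,\dots,Y^{(i)}_n)$, $1\le i\le M$, where $M\ge2$ is fixed. Under $\mP_i$, the $i$-th sequence is i.i.d.\ from $\mu$ and the others are i.i.d.\ from $\pi$. We take $\pi$ to be uniform on $[0,1]^d$. A known continuous $\pi$ on $\mathbb R$ is brought to this form by its distribution function, and the conditions below then apply to the density ratio in the new coordinate.

Fix $s,L>0$ and $0<K_1<1<K_2$. Let $B(\mu,\pi)=-\log\int\sqrt{\mu\pi}$ be the Bhattacharyya distance, and let $\hat\mu(\xi)$ be the Fourier coefficients of $\mu$. The outlier density belongs to
\[
\cF_\eps=\Big\{\mu:\ K_1\le\mu\le K_2,\quad \sum_{\xi\in\mathbb Z^d}|\xi|^{2s}|\hat\mu(\xi)|^2\le L^2,\quad 2B(\mu,\pi)\ge\eps^2\Big\}.
\]
The first condition is the boundedness condition of \cite{Bu}.

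A \emph{test of order $m$} has the form
\[
\delta=\argmax_{1\le i\le M}S_i(Y^{(1)},\dots,Y^{(M)}),
\]
with ties broken uniformly at random, where each score $S_i$ is a finite sum of measurable real functions of at most $m$ of the $Mn$ observations. (Such scores are said to have coordinate degree at most $m$ \cite{Kunisky}.) The functions need not be bounded, symmetric or positive definite. They may depend on $n$, on $\cF_\eps$, and on a random variable independent of the data. All U-statistics and V-statistics of order $m$ are included. We write $m=\infty$ for unrestricted tests.

The maximal error probability and the error exponent of a sequence of tests are
\[
e_n(\delta,\mu)=\max_i\mP_i\{\delta\ne i\},\qquad \alpha(\delta,\mu)=\liminf_{n\to\infty}-\frac1n\log e_n(\delta,\mu).
\]
With $\delta$ ranging over tests of order $m$, the minimax exponent and the sample complexity are
\[
\alpha_m(\eps)=\sup_\delta\inf_{\mu\in\cF_\eps}\alpha(\delta,\mu),\qquad
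n_m(\eps,\beta)=\min\Big\{n:\ \inf_\delta\sup_{\mu\in\cF_\eps}e_n(\delta,\mu)\le\beta\Big\}.
\]

The positive constants $c,C$, and those implied by $\asymp$, depend only on $M,d,s,L,K_1,K_2$. Throughout, $\eps$ is below a threshold that depends only on these parameters. We keep $V,m_*,u$ as in \eqref{eq:law} and put
\[
\eta=u\sqrt{\log(e/u)},\qquad \phi(q)=q\log q-q+1.
\]
Note that $u\le\eta\le1$ and $\frac12\log(e/u)\le\log(e/\eta)\le\log(e/u)$.

\section{KL Divergence Based Test}\label{sec:kl}

The benchmark comes from the following known result.

\begin{theorem}[{\cite[Theorem 1]{Li}, \cite[Theorem 1]{Bu}}]\label{thm:known}
If $\mu$ and $\pi$ are known, the optimal error exponent is $2B(\mu,\pi)$. For distributions with full support on a finite alphabet, it is attained by choosing the sequence whose empirical distribution has the largest KL divergence from $\pi$.
\end{theorem}

To use it, divide $[0,1]^d$ into $k$ equal cubes $I_1,\dots,I_k$ and write $p_t=k\mu(I_t)$.

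\begin{lemma}\label{lem:bin}
For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, for all sufficiently small $\eps$, some such partition with $\eps^{-d/s}\le k\le C_\gamma\eps^{-d/s}$ satisfies
\[
\frac1k\sum_{t=1}^k(\sqrt{p_t}-1)^2\ge(1-\gamma)\eps^2\qquad\text{for all }\mu\in\cF_\eps .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:bin}.\end{proof}

The left side is at most twice the Bhattacharyya distance of the quantized distributions. So the KL divergence based test on this fixed partition has exponent at least $(1-\gamma)\eps^2$ throughout $\cF_\eps$. Also, $\cF_\eps$ contains a cosine perturbation of $\pi$ with $2B=\eps^2$. Hence
\begin{equation}\label{eq:bench}
(1-o(1))\eps^2\le\alpha_\infty(\eps)\le\eps^2\qquad(\eps\to0).
\end{equation}

\section{Tests of Order $m$}\label{sec:order}

We first construct a test, then state the converse, and then combine the two.

\subsection{A damped quadratic test}

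For an integer $r\ge1$ and $a>0$, the Fej\'er kernel defines a polynomial $J=J_{r,a}$ of degree $r-1$ through
\[
J(ar^2\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2=1-\frac2{r^2}\sum_{|j|<r}(r-|j|)\sin^2j\vartheta .
\]
Since $|\sin j\vartheta|\le|j\sin\vartheta|$ and $\sum_{|j|<r}(r-|j|)j^2\le r^4/6$, we have
\begin{equation}\label{eq:fejer}
\max\{0,1-q/a\}\le J(q)\le\min\{1,a/q\}\qquad\text{for }0\le q\le R:=ar^2.
\end{equation}

Take the partition of Lemma \ref{lem:bin} with $\gamma=1/2$. For a small constant $\theta_1$, set
\[
\lambda=\frac n{2k},\qquad\theta=\theta_1\min\{\lambda\eps^2,\eta\},\qquad a=\frac{\log(1/\theta)}{4\theta},\qquad \chi(j)=\frac{(j-\lambda)^2-j}{\lambda}.
\]
Draw independent Poisson variables $n^{(i)}$ with mean $n/2$. Let $N_t^{(i)}$ be the number of the first $\min\{n^{(i)},n\}$ observations of $Y^{(i)}$ that fall in $I_t$. Our test is
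\[
\delta_m=\argmax_{1\le i\le M}\ \sum_{t=1}^k\chi\big(N^{(i)}_t\big)\,J_{m-1,a}\big(N^{(i)}_t/\lambda\big).
\]
Its scores are polynomials of degree $m$ in the counts, so it has order $m$.

\begin{theorem}\label{thm:ach}
For all integers $m\ge2$ and $n\ge1$, and all $\mu\in\cF_\eps$,
\[
e_n(\delta_m,\mu)\le C\exp\big(-c\min\{n^2\eps^{4+d/s},\ n\eps^2\eta\}\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:ach}.\end{proof}

\subsection{Converse}

The next theorem shows that no other choice of scores does essentially better. Part (a) is a standard bound, and part (b) is the new one.

\begin{theorem}\label{thm:conv}
There is a finite set $\mathcal G_\eps\subset\cF_\eps$ such that, for every $n\ge1$:

(a) every test satisfies
\[
\max_{\mu\in\mathcal G_\eps}e_n(\delta,\mu)\ge\tfrac14\exp\big(-C\min\{n^2\eps^{4+d/s},\,n\eps^2\}\big);
\]

(b) every test of finite order $m\ge2$ satisfies
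\[
\max_{\mu\in\mathcal G_\eps}e_n(\delta,\mu)\ge\exp\big(-Cn\eps^2\eta-Cm\log^2(n/\eps)\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

\begin{remark}
The proof uses smoothness only to limit the number $k$ of cells, through $k\eps^2\asymp V$. If only the boundedness condition of \cite{Bu} and $2B\ge\eps^2$ are imposed, we may let $k\to\infty$ with $\eps$ fixed. Every test of bounded order then has worst-case exponent zero.
\end{remark}

\subsection{Optimal performance}

Our main result follows from the two preceding theorems.

\begin{theorem}\label{thm:main}
Uniformly over $2\le m\le\infty$, $0<\beta\le1/8$ and small $\eps$,
\[
\alpha_m(\eps)\asymp\eps^2\eta,\qquad
n_m(\eps,\beta)\asymp\frac{\sqrt{\log(1/\beta)}}{\eps^{2+d/(2s)}}+\frac{\log(1/\beta)}{\eps^2\eta}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

In particular, $\alpha_m(\eps)/\eps^2\to0$ if and only if $m/m_*\to0$. On the other side of the critical order, not even a constant factor is lost.

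\begin{theorem}\label{thm:sharp}
If $m=m(\eps)\ge2$ and $m/m_*\to\infty$ as $\eps\to0$, then $\alpha_m(\eps)/\eps^2\to1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

\section{MMD-Based Tests}\label{sec:mmd}

\subsection{A single kernel}

For a kernel $\cK$, the MMD based test considered in \cite{Bu} gives a sequence $y$ the score
\[
\widehat{\mmd}{}^2_{\cK}(y)=\frac1{n(n-1)}\sum_{j\ne j'}\cK(y_j,y_{j'})-\frac2n\sum_j\int\cK(y_j,\cdot)\,d\pi+\iint\cK\,d\pi\,d\pi .
\]
This test has order two. So does the version that compares each sequence with the pooled remaining ones \cite{Zou}. We call $\cK(x,y)=\sum_t1\{x,y\in I_t\}$ the \emph{cell kernel}. Its score is an increasing affine function of the sum of the squared cell counts.

\begin{corollary}\label{cor:mmd}
Let $\alpha_{\mmd}(\eps)$ be the best worst-case exponent over $\cF_\eps$ of an MMD based test whose kernel may depend on $n$ and $\cF_\eps$, but not on the data. As $\eps\to0$,
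\[
\alpha_{\mmd}(\eps)\ \begin{cases}=(1+o(1))\,\eps^2,&s>d/2,\\ \asymp\eps^2,&s=d/2,\\ \asymp\eps^{1+d/(2s)}\log(1/\eps),&s<d/2.\end{cases}
\]
For $s<d/2$ and $\beta\le1/8$, the ratio $n_2(\eps,\beta)/n_\infty(\eps,\beta)$ stays bounded if and only if $\log(1/\beta)=O(\eps^{-2}\log^2(1/\eps))$.
\end{corollary}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\subsection{Aggregated kernels}

It is common to calibrate several kernels and keep the most significant one \cite{Schrab}. The resulting score is in general not of bounded order. The last theorem shows that, for $s<d/2$, this does not remove the loss unless the number of kernels is exponential in a power of $1/\eps$.

\begin{theorem}\label{thm:agg}
Let $s<d/2$. Let $\cK_1,\dots,\cK_N$ be bounded, positive definite, characteristic kernels that do not depend on $n$, and let $\varphi_{j,n}$ be nondecreasing real functions. If $\delta$ uses the scores $S_i=\max_j\varphi_{j,n}\big(\widehat{\mmd}{}^2_{\cK_j}(Y^{(i)})\big)$ with random tie-breaking, then
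\[
\inf_{\mu\in\cF_\eps}\alpha(\delta,\mu)\le C\sqrt{\log(4N)}\;\eps^{1+d/(2s)}\log(1/\eps).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:agg}.\end{proof}

\section{Discussion}\label{sec:disc}

In \cite{Bu}, the advantage of the KL divergence based test was observed for well separated distributions and attributed to the boundedness of MMD. Our results identify a different regime, in which the advantage is unbounded and no choice of kernel removes it. The outlier is close to $\pi$ but rough, and a very small error probability is required.

The reason can be seen for $m=2$. A hard outlier changes the density by about $\eps$ on each of $k\asymp\eps^{-d/s}$ cells. A typical sequence reaches the same score if its empirical density has one spike of height $\eps\sqrt k$. When this height is large, which is the case $s<d/2$, the spike costs only about $\eps k^{-1/2}\log k$ in divergence, far less than $\eps^2$. A test of higher order can recognize one spike. It is defeated by a random collection of spikes of many heights, which appear in both the outlier and a typical sequence.

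All our statements are for the worst case over $\cF_\eps$, and our tests use the parameters of this class. They do not exclude that a given kernel is better for a given $\mu$ and $n$. Beyond Theorem \ref{thm:agg}, the converse does not cover kernels learned from the data. The leading constant of $\alpha_m$ for $m=O(m_*)$ is not determined here.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{lem:bin}}\label{app:bin}

Norms are in $L^2$. Let $h=\mu-1$ and $H=\|\sqrt\mu-1\|$. Then $H\le\|h\|\le CH$ and
\[
H^2=2(1-e^{-B(\mu,\pi)})\ge\eps^2(1-\eps^2/4).
\]
Fix $\tau>0$, and let $h_0$ be the part of the Fourier series of $h$ with $|\xi|\le F:=(2L/(\tau\eps))^{1/s}$. Then $\|h-h_0\|\le LF^{-s}\le\tau\|h\|$. Let $\Pi$ denote averaging over cells. The Poincar\'e inequality on each cell gives
\[
\|h_0-\Pi h_0\|\le Ck^{-1/d}\|\nabla h_0\|\le Ck^{-1/d}F\|h\|\le\tau\|h\|
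\]
once $k^{1/d}\ge CF/\tau$. Thus $\|\mu-\Pi\mu\|\le2\tau\|h\|$. As $\mu\ge K_1$, this implies $\|\sqrt\mu-\sqrt{\Pi\mu}\|\le C\tau H$. Hence $\|\sqrt{\Pi\mu}-1\|\ge(1-C\tau)H$, and it suffices to take $\tau$ small. \qed

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

We first bound the contribution of one cell.

\begin{lemma}\label{lem:cell}
There are $\theta_0,c,C>0$, depending only on $K_2$, with the following property. Let $\lambda>0$, $0<\theta\le\theta_0\min\{1,\lambda\}$ and $a=\log(1/\theta)/(4\theta)$. Let $G=\chi w$ on the nonnegative integers, where
\[
\max\{0,1-j/(a\lambda)\}\le w(j)\le\min\{1,a\lambda/j\}.
\]
If $N$ is Poisson with mean $\lambda p$, $0<p\le K_2$, and $v=\lambda(p-1)^2$, then $\mE e^{-\theta G(N)}\le e^{C\theta^2-c\theta v}$. If $p=1$, then also $\mE e^{\theta G(N)}\le e^{C\theta^2}$.
\end{lemma}

\begin{proof}
Take $\theta_0$ small enough that $a\ge e/\theta$. On the nonnegative integers,
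\[
\chi(j)=j(j-1)/\lambda-2j+\lambda\ge2\sqrt{j(j-1)}-2j\ge-2 .
\]
Poisson moments give $\mE\chi(N)=v$ and $\operatorname{Var}\chi(N)=2p^2+4pv$. Using $|\chi|\le\chi+4$,
\begin{equation}\label{eq:mean}
|\mE G(N)-v|\le\frac{\mE[N|\chi(N)|]}{a\lambda}=\frac pa\,\mE|\chi(N+1)|\le\frac pa(v+2p+2)\le C\theta(1+v).
\end{equation}

\emph{First bound.} Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, we get
\[
\mE e^{-\theta G}\le1-\theta v+C_1\theta^2(1+v^2).
\]
This suffices when $\theta v\le c_1:=1/(2C_1)$.

Suppose $\theta v>c_1$. Then $v>c_1/\theta_0$, and $\lambda\ge v/K_2^2\ge1$ for small $\theta_0$. By convexity, $\chi(j)\ge v-p+b(j-\lambda p)$, where $b=2(p-1)-1/\lambda$ satisfies $|b|\le C$ and $\lambda b^2\le8v+2$. For $j\le a\lambda/2$ we have $G(j)\ge\chi(j)/2-1$. The Poisson moment generating function therefore gives
\[
\mE[e^{-\theta G};N\le a\lambda/2]\le\exp(-\theta v/2+C\theta+C\theta^2v)\le e^{-\theta v/4}.
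\]
The rest of the expectation is at most $e^{2\theta}\mP\{N>a\lambda/2\}\le2e^{-a\lambda/4}$, and $a\lambda\ge\theta v/(K_2\theta_0)^2$. Because $\theta v>c_1$, the two parts sum to at most $e^{-\theta v/8}$ when $\theta_0$ is small.

\emph{Second bound.} The ratio $(q-1)^2/\phi(q)$ is increasing, and $\phi(q)\ge q(\log q-1)$. Treating $q\le a$ and $q>a$ separately, we obtain
\[
(q-1)^2\min\{1,a/q\}\le\frac{a}{\log a-1}\,\phi(q)\le\frac{\phi(q)}{4\theta}.
\]
Thus $\theta G(N)\le Z/4$, where $Z=\lambda\phi(N/\lambda)$. By \eqref{eq:mean} and $e^y\le1+y+y^2e^{y_+}$, it is enough to prove $\mE[\chi^2e^{\theta G_+}]\le C$.

For $\lambda\ge1$, this follows from the Cauchy--Schwarz inequality, $\mE\chi^4\le C$, and the Chernoff bound $\mP\{Z\ge z\}\le2e^{-z}$. Let $\lambda<1$. For $j\le2$ we have $\theta G(j)\le C$, so these values contribute at most $C\mE\chi^2\le C$. For $j\ge3$ we use $\mP\{N=j\}\le e^{-\lambda\phi(j/\lambda)}\le(e\lambda/j)^j$. These values contribute at most $C\sum_{j\ge3}j^4\lambda^{-2}(e\lambda/j)^{3j/4}\le C$.
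\end{proof}

We now prove the theorem. Outside an event of probability $Me^{-cn}$, the counts agree with independent Poisson variables. Their means are $\lambda p_t$ for the outlier and $\lambda$ for the other sequences. Let $R=a(m-1)^2$. Put $w(j)=J_{m-1,a}(j/\lambda)$ for $j\le\lambda R$, and $w(j)=0$ otherwise. By \eqref{eq:fejer}, Lemma \ref{lem:cell} applies if $\theta_1\le\theta_0$. Lemma \ref{lem:bin} gives $\sum_t(p_t-1)^2\ge k\eps^2/2$. Hence, for small $\theta_1$, the Poisson variables satisfy
\begin{equation}\label{eq:chernoff}
\mP_1\Big\{\sum_tG(N_t^{(1)})\le\sum_tG(N^{(2)}_t)\Big\}\le\exp(Ck\theta^2-c\theta\lambda k\eps^2)\le\exp(-c\theta n\eps^2).
\end{equation}
Here $\theta n\eps^2\asymp\min\{n^2\eps^{4+d/s},n\eps^2\eta\}$.

The sums in \eqref{eq:chernoff} equal the scores unless some count exceeds $\lambda R$. For small $\theta_1$ we have $R\ge a\ge(eK_2)^2$, so this event has probability at most
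\[
Mk(eK_2/R)^{\lambda R}\le Mk\exp(-\tfrac12\lambda R\log R)\le M\exp(-\tfrac14\lambda R\log R).
\]
The last step uses $\lambda R\ge\lambda/\theta\ge\eps^{-2}\ge4\log k$. If $\theta_1\le1/4$, then $a\ge\log(e/\eta)/\eta$. Together with $m\ge um_*$, this gives
\[
R\ge\frac{\log(e/u)}{8\eta}\,u^2m_*^2=\frac{\eta m_*^2}{8}.
\]
Since $\eta m_*\ge\min\{m,m_*\}$, we also have $\log R\ge\max\{1,\log(m_*/8)\}\ge c\log(e+V)$. Therefore $\lambda R\log R\ge c\lambda\eta V\ge cn\eps^2\eta$. A union bound over the typical sequences completes the proof. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\subsection{The outlier densities and part (a)}\label{app:family}

Fix a smooth nonzero function $0\le g\le1$ with compact support in $(0,1)^d$, and let $\bar g=\int g$. Take $k=\lfloor c_0\eps^{-1/s}\rfloor^d$ equal cubes, and let $g_t$ be the copy of $g$ on $I_t$ obtained by rescaling its argument. For $x\in\mathbb R^k$, put
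\[
Q_x=1+\sum_{t=1}^kx_t(g_t-\bar g/k).
\]
Let $\rho=C_0\eps$ and $\mathcal G_\eps=\{Q_{\rho\sigma}:\sigma\in\{\pm1\}^k\}$. We have $|Q_{\rho\sigma}-1|\le2\rho$ and $\|Q_{\rho\sigma}-1\|^2\ge\rho^2(\int g^2-\bar g^2)$. So $2B\ge\eps^2$ if $C_0$ is large. Derivatives of order $\lceil s\rceil$ are $O(\rho k^{\lceil s\rceil/d})$. By H\"older's inequality for the Fourier coefficients, the Sobolev seminorm is then at most $C\rho k^{s/d}$, which is at most $L$ if $c_0$ is small. Thus $\mathcal G_\eps\subset\cF_\eps$, and $k\eps^2\asymp V$.

We can write $\langle Q_x-1,Q_{x'}-1\rangle=x^\top\Sigma x'/k$ with $0\preceq\Sigma\preceq I$. Let $\Lambda$ be the likelihood ratio of the uniform mixture of the $Q_{\rho\sigma}^{\otimes n}$ to $\pi^{\otimes n}$. With $\sigma,\sigma'$ independent and uniform,
\[
\mE_\pi\Lambda^2\le\mE\exp(n\rho^2\sigma^\top\Sigma\sigma'/k)\le\exp\big(\min\{n\rho^2,\,n^2\rho^4/(2k)\}\big).
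\]
Let $\Lambda'$ be an independent copy of $\Lambda$. The sum of the errors under $\mP_1$ and $\mP_2$, averaged over $\sigma$, is at least
\[
\mE_\pi\min\{\Lambda,\Lambda'\}\ge\tfrac12(\mE_\pi\sqrt\Lambda)^4\ge\tfrac12(\mE_\pi\Lambda^2)^{-2},
\]
by the Cauchy--Schwarz and H\"older inequalities. This proves (a).

Part (a) implies (b) when $\eta>1/e$. From now on $\eta\le1/e$, so that $2\le m<m_*$. In the rest of this appendix, set
\[
a=\log(e/\eta)/\eta\ \ge e .
\]
Since $\eta\ge u\ge V^{-1/2}$, we have $a\le e/\eta^2\le eV$. Hence $a,m,1/\eps\le k^C$. Moreover, $am^2\log(e+V)=au^2V\le\eta V$ and $\log a\le2\log(e/\eta)$, so
\begin{equation}\label{eq:budget}
am^2\log(am)+V\,\frac{\log a}{a}\le C\eta V .
\end{equation}

\subsection{Two priors with matching moments}

Let $\bar y=1+4m^2$ and $W(y)=y^{-4}e^{-y/m}$ for $1\le y\le\bar y$.

\begin{lemma}\label{lem:extra}
There is an absolute constant $C$ such that every polynomial $P$ of degree at most $m$ satisfies
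\[
\max_{-1/2\le z\le1/2}|P'(z)|\le C\int_1^{\bar y}|P(y)|W(y)\,dy .
\]
\end{lemma}

\begin{proof}
For complex $v$, put $y(v)=1-m^2(1-v)^2/v$. Then $F(v)=v^mP(y(v))$ is a polynomial. On the unit circle, $y(v)=1+m^2|1-v|^2\in[1,\bar y]$.

Given $z$, choose $v_0\in(0,1)$ with $y(v_0)=z$. From $m^2(1-v_0)^2=(1-z)v_0$ and $m\ge2$, we get $2/5\le m(1-v_0)\le5/4$. Thus $y'(v_0)=m^2(v_0^{-2}-1)\ge2m/5$. On the disc $\mathcal D=\{|v-v_0|\le1/(5m)\}$,
\[
|v|\le1-\frac1{5m},\qquad|1-v|\le\frac3{2m},\qquad|v|^{-m}\le16 .
\]
Cauchy's estimate for $P(y(\cdot))$ now gives $|P'(z)|\le C\max_{\mathcal D}|F|$.

Fix $v\in\mathcal D$. For $|v'|=1$, the Poisson kernel satisfies $(1-|v|^2)/|v'-v|^2\le Cm/y(v')$. The map $y$ sends the uniform law on the circle to the arcsine law on $[1,\bar y]$. It therefore sends harmonic measure at $v$ to a probability density
\[
\omega(y)\le\frac{Cm}{y\sqrt{(y-1)(\bar y-y)}} .
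\]
Subharmonicity of $\log|F|$ and Jensen's inequality give
\[
\log|F(v)|\le\int\omega\log|P|\le\log\int|P|W+\int\omega\,\big(\log\omega+4\log y+y/m\big)\,dy .
\]
It remains to bound the last integral from above. On the left half of $[1,\bar y]$ we have $\omega\le C/(y\sqrt{y-1})$, and each of the three terms contributes at most $C$. On the right half we have $\omega\le C/(m^2\sqrt{\bar y-y})$. There $\int\omega\log\omega\le C$, the mass of $\omega$ is at most $C/m$, and $4\log y+y/m\le Cm$.
\end{proof}

Let $f$ be a polynomial of degree at most $m$ with $f(0)=0$, and write $f(ay)=yP(y)$. By Lemma \ref{lem:extra},
\[
\Big|\frac{f(\rho)+f(-\rho)}2\Big|=\frac{\rho}{2a}\,\big|P(\rho/a)-P(-\rho/a)\big|\le\kappa\int|f(ay)|W(y)\,dy,\qquad\kappa:=\frac{C\rho^2}{a^2}.
\]
The Hahn--Banach theorem in $L^1(W\,dy)$ yields a measurable $\zeta$ with $|\zeta|\le1$ such that, for all these $f$,
\begin{equation}\label{eq:dual}
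\frac{f(\rho)+f(-\rho)}2=\kappa\int f(ay)\zeta(y)W(y)\,dy .
\end{equation}
Call a value $x=ay$ with $y\in[1,\bar y]$ a \emph{spike}, and let $b=2\kappa\int W$. Since $\kappa$ is small, we can define two probability measures on $\mathbb R$ as follows.
\begin{itemize}
\item Under $\nu_1$, spikes have density $2\kappa W(y)$ in the variable $y$. The remaining mass $1-b$ is split equally between $\rho$ and $-\rho$.
\item Under $\nu_0$, spikes have density $\kappa(2+(1-b)\zeta(y))W(y)$. The remaining mass is at $0$.
\end{itemize}
Both spike densities lie between $\kappa W$ and $3\kappa W$. By \eqref{eq:dual}, $\nu_0$ and $\nu_1$ have the same moments up to order $m$. Consequently, the measures
\[
\bnu=\nu_1^{\otimes k}\otimes\nu_0^{\otimes k},\qquad\bnu'=\nu_0^{\otimes k}\otimes\nu_1^{\otimes k}
\]
give the same mean to every polynomial of degree at most $m$ on $\mathbb R^{2k}$.

\subsection{A weighted inequality for polynomials}

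The cost of the spikes of $x\in\mathbb R^{2k}$ is $\Gamma(x)=\sum_{t:\,x_t\ge a}x_t\log x_t$.

\begin{lemma}\label{lem:sign}
Let $P$ be a polynomial of total degree at most $m$ on $\mathbb R^{2k}$ with $\mE_{\bnu}P\le0$. Then
\[
\bnu\{x:\ P(x)\le0,\ \Gamma(x)\le C\eta V\}\ge k^{-Cm}.
\]
\end{lemma}

\begin{proof}
Expectations are under $\bnu$. If $P=0$, replace it by $-1$. We may then assume $\mE|P|=1$. The main step is to prove
\begin{equation}\label{eq:weighted}
\mE[\,|P|\,\Gamma\,]\le C\eta V .
\end{equation}

\emph{A weight.} Let $w=1$ on $\{0,\pm\rho\}$, and
\[
w(ay)=1+\frac{y\log(ay)}{m\log(am)}\quad(1\le y\le m),\qquad w(ay)=e^{y/(2m)}\quad(m<y\le\bar y).
\]
Put $\bw(x)=\prod_tw(x_t)$ and $\bar w=\max_{i=0,1}\int w\,d\nu_i$. Using $\log(a\bar y)\le3\log(am)$ and the upper bound $3\kappa W$ on the spike densities, we get
\begin{equation}\label{eq:w}
\Gamma\le Cam\log(am)\log\bw,\qquad 1\le\bar w\le1+\frac{C\kappa\log a}{m\log(am)} .
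\end{equation}

\emph{A Markov operator.} For $0<\tau\le1$, let $T_\tau$ act independently on the coordinates as follows. With probability $1-\tau^2$, a coordinate is redrawn from its marginal $\nu\in\{\nu_0,\nu_1\}$. With probability $\tau^2$ it is kept, except that a value $ay$ with $y>m$ is moved to $a(m+\tau(y-m))$.

For fixed $x$, this operator turns a power $x_t^j$ with $j\ge1$ into a polynomial in $\tau$ of degree at most $j+2\le3j$. Hence $T_\tau P(x)$ is a polynomial in $\tau$ of degree at most $3m$, and $T_1P=P$. Lagrange interpolation at $3m+1$ equally spaced nodes $\tau_j$ from $1/40$ to $1/20$ gives
\begin{equation}\label{eq:interp}
P=\sum_jb_jT_{\tau_j}P,\qquad\sum_j|b_j|\le\frac{(240m)^{3m}}{(3m)!}\le C^m .
\end{equation}

We claim that, for $\tau\le1/20$, the image of the measure $w\nu$ under the one-coordinate transition is at most $\bar w\sqrt w\,\nu$. Redrawing contributes at most $(1-\tau^2)\bar w\nu$. At the values that are not moved, $1\le w\le2$, and
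\[
(1-\tau^2)\bar w+\tau^2w\le\bar w\,\big(1+\tau^2(w-1)\big)\le\bar w\sqrt w .
\]
A point $y'>m$ can be reached by a move only from $y=m+(y'-m)/\tau\ge2y'-m$. The moved mass therefore has density at most
\[
\tau^2\cdot\tau^{-1}\cdot3\kappa y^{-4}e^{-y/(2m)}\le3\sqrt e\,\tau\kappa W(y')\le\kappa W(y')/4 .
\]
At such a point the image is at most $(\bar w+1/4)\nu\le\bar we^{1/4}\nu\le\bar w\sqrt w\,\nu$. This proves the claim.

The claim passes to the product of the $2k$ coordinates. With \eqref{eq:interp} and the Cauchy--Schwarz inequality, it gives
\[
\mE[|P|\bw]\le\sum_j|b_j|\,\mE\big[\bw\,T_{\tau_j}|P|\big]\le C^m\bar w^{2k}\,\mE[|P|\sqrt{\bw}]\le C^m\bar w^{2k}\sqrt{\mE[|P|\bw]} .
\]
All terms are finite, so $\mE[|P|\bw]\le C^{2m}\bar w^{4k}$. Jensen's inequality for the probability measure $|P|\,d\bnu$ yields $\mE[|P|\log\bw]\le Cm+4k\log\bar w$. By \eqref{eq:w},
\[
\mE[|P|\Gamma]\le C\big(am^2\log(am)+k\kappa a\log a\big).
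\]
Since $k\kappa\asymp V/a^2$, \eqref{eq:weighted} follows from \eqref{eq:budget}.

\emph{Conclusion.} As $\mE P\le0$, we have $\mE[|P|;P<0]\ge1/2$. By \eqref{eq:weighted} and Markov's inequality,
\[
\mE[\,|P|;\ P<0,\ \Gamma\le C\eta V\,]\ge1/4
\]
for a larger $C$. So it suffices to show that $|P|\le k^{Cm}$ on the support of $\bnu$.

Each marginal dominates $c\kappa$ times the uniform law on $[a,2a]$, and is supported in $[-a\bar y,a\bar y]$. Expand its orthonormal polynomial of degree $j\ge1$ in Legendre polynomials on $[a,2a]$. This bounds it by $\kappa^{-1/2}(Cm^2)^j\le k^{Cj}$ on the support. The products of these polynomials with total degree at most $m$ form an orthonormal basis of the polynomials of degree at most $m$. There are at most $(2k+1)^m$ of them, each bounded by $k^{Cm}$. Each coefficient of $P$ in this basis is at most $k^{Cm}\mE|P|$ in absolute value, and the required bound follows.
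\end{proof}

\subsection{From polynomials to tests}

The scores may depend on $n$ and may have no moments, so we cannot replace them by their means. We first reduce them to functions on a finite set.

For $x\in\mathbb R^k$, let $z(x)=1-\frac{\bar g}k\sum_tx_t$. Then $Q_x=\sum_{t=0}^kq_t(x)G_t$, where
\[
G_0=\frac{1-\frac12\sum_tg_t}{1-\bar g/2},\quad q_0(x)=z(x)\Big(1-\frac{\bar g}2\Big),\qquad
G_t=\frac{kg_t}{\bar g},\quad q_t(x)=\frac{\bar g}k\Big(x_t+\frac{z(x)}2\Big)\quad(t\ge1).
\]
The $G_t$ are fixed probability densities. The weights $q_t(x)$ are affine in $x$ and sum to one.

Draw independent $Z_{ijt}\sim G_t$ for $i\in\{1,2\}$, $1\le j\le n$ and $0\le t\le k$. Generate $Y^{(i)}_j$ by drawing an independent label $X_{ij}\in\{0,\dots,k\}$ and taking $Z_{ijt}$ with $t=X_{ij}$. Let $\Omega$ consist of all the $Z_{ijt}$, the sequences $Y^{(3)},\dots,Y^{(M)}$, and the randomness in the scores. Its law is the same under $\mP_1$ and $\mP_2$, for every $\mu\in\mathcal G_\eps$. Given $\Omega$, the difference $U=S_1-S_2$ is a sum of functions of at most $m$ labels.

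For $x=(x^{(1)},x^{(2)})\in\mathbb R^{2k}$, let $\bq_x=q(x^{(1)})^{\otimes n}\otimes q(x^{(2)})^{\otimes n}$, a signed measure on the labels. Because the weights sum to one, $P_\Omega(x)=\int U\,d\bq_x$ is a polynomial of degree at most $m$. Hence $\mE_{\bnu}P_\Omega=\mE_{\bnu'}P_\Omega$. Exchanging the first two sequences changes the sign of $U$ and exchanges the two priors. We may therefore assume that $\mE_{\bnu}P_\Omega\le0$ with probability at least $1/2$.

Fix such an $\Omega$, and a point $x$ of the support of $\bnu$ that lies in the set of Lemma \ref{lem:sign} for $P_\Omega$. Then $\Gamma(x)/k\le C\eta\eps^2$, so $z(x^{(i)})=1+O(\eps)$. All label weights are at least $c/k$, and $\bq_x$ is a probability measure.

The Hoeffding decomposition under $\bq_x$ writes $U$ as a signed sum of at most $(4n+1)^m$ conditional expectations of $U$, each given at most $m$ labels. Each of them is bounded by $(k/c)^m\mE_{\bq_x}|U|$. So $\max|U|\le(Cnk)^m\mE_{\bq_x}|U|$. Since $\mE_{\bq_x}U=P_\Omega(x)\le0$, it follows that
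\begin{equation}\label{eq:anti}
\bq_x\{U\le0\}\ge\tfrac12(Cnk)^{-m}.
\end{equation}

We now remove the spikes by a change of measure. Let $\sigma(x)$ be the vector of signs of $x^{(1)}$, and let $x^\circ=(\rho\sigma(x),0)$. Then $\bq_{x^\circ}$ is the law of the labels under $\mP_1$ when $\mu=Q_{\rho\sigma(x)}$. The vectors $x$ and $x^\circ$ differ only at the spikes.

For either sequence, write $q$ and $q^\circ$ for the two laws of one label, and let $r_t=q_t/q^\circ_t\le Ck$. At a spike, $q_t^\circ\phi(r_t)\le Cx_t\log x_t/k$. At every other $t$, including $t=0$, we have $|r_t-1|\le C\Gamma(x)/k$. Therefore the KL divergence satisfies
\[
D(q\|q^\circ)=\sum_tq^\circ_t\phi(r_t)\le C\eta\eps^2 .
\]
Let $\tau=1/\log k$. Comparing second derivatives shows that $r^{1+\tau}-1-(1+\tau)(r-1)\le C\tau\phi(r)$ for $0\le r\le Ck$. Hence $\sum_tq_t^\circ r_t^{1+\tau}\le\exp(C\tau\eta\eps^2)$. H\"older's inequality and \eqref{eq:anti} give
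\[
\bq_{x^\circ}\{U\le0\}\ge\bq_x\{U\le0\}^{1+1/\tau}e^{-Cn\eta\eps^2}\ge\exp\big(-Cn\eta\eps^2-Cm\log^2(nk)\big).
\]
On $\{U\le0\}$, the test fails to output $1$ with probability at least $1/2$. Finally, draw $x\sim\bnu$ independently of $\Omega$. By Lemma \ref{lem:sign},
\[
\mE_{x\sim\bnu}\,e_n(\delta,Q_{\rho\sigma(x)})\ge\tfrac14k^{-Cm}\exp\big(-Cn\eta\eps^2-Cm\log^2(nk)\big).
\]
Since $\log k\le C\log(1/\eps)$, part (b) follows. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:mmd}}\label{app:main}

Theorem \ref{thm:ach} gives the lower bound on $\alpha_m$ and the upper bound on $n_m$. For $m=\infty$, apply it with a finite order above $m_*$. Since $\mathcal G_\eps$ is finite, one of its members attains the maximum in Theorem \ref{thm:conv} for infinitely many $n$. This gives $\alpha_m\le C\eps^2\eta$.

Let $\ell=\log(1/\beta)$ and $n=n_m(\eps,\beta)$. Theorem \ref{thm:conv}(a) gives
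\[
n\ge c\sqrt\ell\,\eps^{-2-d/(2s)}\qquad\text{and}\qquad n\ge c\ell/\eps^2 .
\]
It remains to show $n\ge c\ell/(\eps^2\eta)$. This follows from the display if $\eta=1$ or $\ell\le\eta^2\eps^{-d/s}$. Otherwise $\eta\ge m/\sqrt V$ and $\ell>m^2/\eps^2$. We may assume $n\le\ell/(\eps^2\eta)$, which implies $n/\eps\le\ell^C$. Then
\[
m\log^2(n/\eps)\le C\eps\sqrt\ell\log^2\ell\le C\eps\ell .
\]
Theorem \ref{thm:conv}(b) gives $\ell\le Cn\eps^2\eta+C\eps\ell$, which completes the proof of Theorem \ref{thm:main}.

For the corollary, take $m=2$. Then $\eta=1$ if $s\ge d/2$, and $\eta\asymp\eps^{d/(2s)-1}\log(1/\eps)$ if $s<d/2$. Theorem \ref{thm:main} and \eqref{eq:bench} give the upper bounds on $\alpha_{\mmd}$ and the statement about $n_2/n_\infty$.

For the lower bounds, note that $J_{1,a}=1$. Run $\delta_2$ on sequences of length $2n$, and condition on $n^{(i)}=n$ for all $i$. This event has probability at least $(Cn)^{-M/2}$. On it, $\delta_2$ is the MMD based test with the cell kernel and $n$ observations. By Theorem \ref{thm:ach}, that test has exponent at least $c\eps^2\eta$. The leading constant for $s>d/2$ is obtained with the cell kernel in Appendix \ref{app:sharp}. \qed

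\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

By \eqref{eq:bench}, only a lower bound is needed. Fix $\gamma$ and the partition of Lemma \ref{lem:bin}. We use the score $\sum_tf(kN_t/n)$, where $f$ is a polynomial and $N_t$ are the cell counts of the whole sequence. By the method of types, the exponent is at least the infimum of
\[
E(q,q')=\frac1k\sum_t\big[p_t\phi(q_t/p_t)+\phi(q'_t)\big]
\]
over $q,q'\in[0,\infty)^k$ with $\sum_tf(q_t)\le\sum_tf(q'_t)$. We will use the identity
\begin{equation}\label{eq:hell}
\min_{q\ge0}\,[\,p\phi(q/p)+\phi(q)\,]=(\sqrt p-1)^2 .
\end{equation}

\emph{Case $s>d/2$.} Take $f(q)=(q-1)^2$, which gives the MMD based test with the cell kernel. Suppose $E(q,q')\le\eps^2$. Then $\sum_t\phi(q'_t)\le k\eps^2\to0$, so
\[
\sum_t(q_t-1)^2\le\sum_t(q'_t-1)^2\to0 .
\]
Since $\phi(q)\sim(q-1)^2/2$ near $1$, we get $\sum_t\phi(q_t')\ge(1-\gamma)\sum_t\phi(q_t)$ for small $\eps$. By \eqref{eq:hell} and Lemma \ref{lem:bin}, $E(q,q')\ge(1-\gamma)^2\eps^2$.

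\emph{Case $s\le d/2$.} Now $V\ge1$ and $m\to\infty$. Choose $A$ such that $p\phi(q/p)\ge(\sqrt p-1)^2$ for all $q\ge A$ and $p\in[K_1,K_2]$. Let
\[
\psi(q)=1+(q-1)J_{r,a}(q).
\]
By \eqref{eq:fejer}, for $q\in[0,R]$ the value $\psi(q)$ lies between $1$ and $q$, and is at most $1+a$.

The function $\phi(q)/(q-1)^2$ extends to a continuous positive function on $[0,\infty)$. By \eqref{eq:fejer}, we can therefore fix $a\ge A$, independent of $r$, such that $\phi\circ\psi\ge(1-\gamma)\phi$ on $[0,A]$. The Weierstrass theorem, applied to the same function, gives a polynomial $f_0$ with $(1-\gamma)\phi\le f_0\le\phi$ on $[0,1+a]$. Take $r=\lfloor m/\deg f_0\rfloor$ and $f=f_0\circ\psi$. Then $\deg f\le m$, and
\[
0\le f\le\phi\ \text{ on }[0,R],\qquad f\ge(1-\gamma)^2\phi\ \text{ on }[0,A].
\]
Since $R/m_*^2\to\infty$, we have $R\log(R/(eK_2))\ge k\eps^2$ for small $\eps$. So $E(q,q')\ge\eps^2$ if some coordinate of $q$ or $q'$ exceeds $R$. Otherwise,
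\[
E(q,q')\ge\frac1k\sum_t\big[p_t\phi(q_t/p_t)+f(q_t)\big]\ge\frac{(1-\gamma)^2}k\sum_t(\sqrt{p_t}-1)^2\ge(1-\gamma)^3\eps^2 .
\]
Here we used \eqref{eq:hell} for $q_t\le A$, and the choice of $A$ for $q_t>A$. In both cases $\gamma$ is arbitrary. \qed

\section{Proof of Theorem \ref{thm:agg}}\label{app:agg}

We use the notation of Appendix \ref{app:family}. Let $h=\rho\sqrt{2k\log(4N)}$, which exceeds $1$ for small $\eps$. If $h>k/4$, the claim follows from \eqref{eq:bench}, so assume $h\le k/4$.

Let $v_{jt}$ be the mean embedding of $g_t-\bar g/k$ in the Hilbert space of $\cK_j$. The MMD between a density $Q_x$ and $\pi$ is then $\|\sum_tx_tv_{jt}\|$. Put $\Delta_j=h\max_t\|v_{jt}\|$, which is positive because $\cK_j$ is characteristic. For uniform signs and vectors $v_t$ in a Hilbert space, \cite[Theorem 3.5]{Pinelis} gives
\[
\mP\Big\{\Big\|\sum_t\sigma_tv_t\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2\sum_t\|v_t\|^2}\Big).
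\]
By a union bound, some $\mu=Q_{\rho\sigma}$ has MMD at most $\Delta_j$ from $\pi$ for every $j$.

Let $Q^j=Q_x$, where $x$ equals $2h$ at one index maximizing $\|v_{jt}\|$ and is zero elsewhere. This is a density. Its MMD from $\pi$ under $\cK_j$ is $2\Delta_j$, and
\[
D(Q^j\|\pi)\le\frac{(1+2h)\log(1+2h)}k\le D_0:=C\sqrt{\log(4N)}\;\eps^{1+d/(2s)}\log(1/\eps).
\]
The law of large numbers under $Q^j$ and a change of measure give, for each $j$,
\[
\mP_1\big\{\widehat{\mmd}{}^2_{\cK_j}(Y^{(2)})\ge3\Delta_j^2\big\}\ge e^{-nD_0-o(n)} .
\]
With $\mP_1$-probability tending to one, $\widehat{\mmd}{}^2_{\cK_j}(Y^{(1)})\le2\Delta_j^2$ for all $j$. Given such a $Y^{(1)}$, apply the last display to an index $j$ that attains $S_1$. By independence and monotonicity, $\mP_1\{S_2\ge S_1\}\ge e^{-nD_0-o(n)}$. Hence $\alpha(\delta,\mu)\le D_0$. \qed

\end{document}
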